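# Central Limit Theory for Greedy Domination in Higher Dimensional Class Cover Catch Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a Central Limit Theorem (CLT), with the optimal error $O(n^{-1/2})$, for the size of the greedy dominating set of a random class cover catch digraph (CCCD). It holds in Euclidean space of every dimension, provided that the sample sizes are comparable, the target distribution is at most a constant multiple of the non-target distribution, and the latter gives no mass to any sphere. The proof extends to dissimilarity spaces satisfying a no-hub condition and a non-degeneracy condition. For uniform data on a sphere or flat torus, its constants do not depend on the dimension. Under the same assumptions, the CLT holds for the exact domination number when the non-target sample is the larger by a sufficiently large constant factor, and on the line without this restriction. For Euclidean densities with bounded ratio, we also obtain a Strong Law of Large Numbers (SLLN) and a limiting variance for the greedy size. The CLT for the exact domination number at arbitrary sample ratios in higher dimensions is not settled here.

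*Keywords:* Class Cover Catch Digraph, Greedy Algorithm, Domination Number, Central Limit Theorem, Stein's Method

## 1 Introduction

This article concerns the fluctuations of the number of balls in a random class cover. Wierman and Xiang [21] studied this number on the line, as preparation for an SLLN and a CLT in higher dimensions. They ended by proposing the same questions for the greedy approximation to the minimum dominating set, which is the cover that CCCD classifiers compute in practice [15].

We answer the questions about the greedy cover in every dimension and at every limiting sample ratio in $(0,\infty)$, for classes with a bounded likelihood ratio. For the exact domination number in dimension two and higher, we obtain the CLT when the sample ratio exceeds a constant.

The rest of this Introduction gives the definitions and assumptions. Section 2 reviews earlier results, and Section 3 states the CLT. Its proof occupies Sections 4–6. Section 7 treats the SLLN and the limiting variance, and Section 8 lists what remains open.

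### 1.1 The Class Cover Problem and the Greedy Algorithm

A *dissimilarity* on a measurable space $\Omega$ is a measurable function $d$ with $d(x,y)=d(y,x)\ge d(x,x)=0$. No triangle inequality is assumed. Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from the *target* distribution $\nu=F_{\mathcal X}$ and the *non-target* distribution $\mu=F_{\mathcal Y}$. The *covering ball* of a point $x$ is
$$B(x)=\{z: d(x,z)<\min_j d(x,Y_j)\}.$$
The CCCD has vertices $X_1,\dots,X_n$, with an arc from $X_i$ to $X_j$ when $X_j\in B(X_i)$. Its *domination number* $\Gamma_{n,m}$ is the least number of balls $B(X_i)$ that together contain the target sample.

The *greedy algorithm* repeatedly selects the ball containing the most uncovered target points, breaking ties by least index, until every target point is covered. We write $G_{n,m}$ for the number of balls selected. Our proofs apply unchanged to the variant in which only balls with uncovered centers may be selected.

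### 1.2 Assumptions on the Data

Put $u(x,z)=\mu\{y: d(x,y)\le d(x,z)\}$. We use four conditions, with constants $\gamma,K\ge1$ and $\eta>0$.

- **(A1) No ties.** For every $x$, the variable $d(x,Y_1)$ has a continuous distribution.
- **(A2) No hubs.** For every $z$ and every $a>0$, $\ \mu\{x:u(x,z)\le a\}\le\gamma a$.
- **(A3) Bounded likelihood ratio.** $\nu\le K\mu$.
- **(A4) Non-degeneracy.** $P(X_2\in B(X_1))\ge\eta/m$.

Condition (A2) says that no point is a near neighbor of too many others. There are two main examples.

*Homogeneous spaces.* Let $\mu$ be uniform on a sphere or flat torus of any dimension. Then (A1) holds and $u$ is symmetric, so (A2) holds with $\gamma=1$. Since $E\mu(B(x))=1/(m+1)$, condition (A4) holds with $\eta=1/(2K)$ whenever $\nu\ge\mu/K$.

*Euclidean space.* In $\mathbf R^p$, condition (A1) says that $\mu$ gives no mass to any sphere. It implies (A2) and (A4), with constants depending only on $p$.

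For (A2), this is Stone's cone argument [19], [4, Lemma 11.1]. Cover $\mathbf R^p$ by $\gamma_p$ cones with apex $z$ and angular diameter at most $\pi/3$. If $x,x'$ lie in one cone and $|x'-z|\le|x-z|$, then $|x'-x|\le|x-z|$. So if $u(x,z)\le a$, the part of that cone within distance $|x-z|$ of $z$ has mass at most $a$. Thus each cone contributes at most $a$.

For (A4), let $C(x)$ be the smallest closed ball centered at $x$ with $\mu$-mass $1/(m+1)$. Let $\beta_p$ be the overlap constant in the Besicovitch covering theorem. Applying that theorem to bounded subsets of
$$\{x:\nu(C(x))<\mu(C(x))/(2\beta_p)\}$$
shows that this set has $\nu$-mass at most $1/2$. Also $C(x)\subset B(x)$ with probability $(1-\frac1{m+1})^m\ge 1/e$. Hence (A4) holds with $\eta=1/(8e\beta_p)$.

## 2 Previous Results

Priebe, DeVinney and Marchette [14] determined the distribution of $\Gamma_{n,m}$ for uniform data on an interval. DeVinney and Wierman [5] proved the corresponding SLLN. Wierman and Xiang extended it to general densities [21, 22] and computed the limiting variance $v(r)$ for uniform data [21]. The CLT is due to Xiang and Wierman [23].

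**Theorem 2.1** ([23])**.** *If both classes are uniform on $[0,1]$ and $m/n\to r\in(0,\infty)$, then $(\Gamma_{n,m}-E\Gamma_{n,m})/\sqrt m$ converges in distribution to $N(0,v(r))$.*

These results rest on the division of the line into gaps between non-target points. In higher dimensions, Ceyhan, Wierman and Xiang [2] used subadditivity to prove laws of large numbers for $\Gamma_{n,m}$. We know of no published CLT for $\Gamma_{n,m}$ or $G_{n,m}$ beyond the line.

On the line the two statistics agree, so each is an extension of the statistic in Theorem 2.1.

**Lemma 2.2.** *For distinct data points in $\mathbf R$ with Euclidean distance, $G_{n,m}=\Gamma_{n,m}$.*

*Proof.* The algorithm acts separately in each gap. If one ball covers all target points of a gap, as always happens in a nonempty unbounded gap, then the first ball selected there does so.

Otherwise, the balls centered in the left half of the gap are nested, and the largest covers every target point of that half. The same is true on the right. The first ball selected therefore covers all target points of one half, and the second covers the remainder. $\square$

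Several general methods are close to ours. Stabilization gives CLTs for geometric graphs [12] and random sequential packing [13]. It gives optimal rates in metric spaces satisfying a volume growth condition [10], with constants that depend on the growth. Nguyen and Onak [11] showed that greedy set cover can be simulated locally when degrees are bounded. Su [20] recently proved CLTs for exact planar optimization problems, including the traveling salesman problem, by a boundary argument specific to dimension two.

In our setting the degrees are unbounded, the data determine the order of selection, and no volume growth condition is available.

## 3 Central Limit Theorem (CLT)

**Theorem 3.1.** *For each $\gamma\ge1$ there is a constant $r_0(\gamma)$ with the following property. Assume (A1)–(A4) and $1/R\le m/n\le R$. Suppose that either*

1. *$W=G_{n,m}$, or*
2. *$W=\Gamma_{n,m}$ and $m/n\ge Kr_0(\gamma)$.*

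*Then there are $C$ and $n_0$, depending only on $\gamma,K,\eta,R$, such that for $n\ge n_0$ we have $n/C\le \operatorname{Var}W\le Cn$ and*
$$\sup_x\left|P\left(\frac{W-EW}{\sqrt{\operatorname{Var}W}}\le x\right)-\Phi(x)\right|\le\frac C{\sqrt n},$$
*where $\Phi$ is the standard normal distribution function.*

The rate cannot be improved, because an integer-valued variable with variance $O(n)$ has an atom of mass at least a constant times $n^{-1/2}$. Section 1.2 and Lemma 2.2 give the following cases.

**Corollary 3.2.** *Let $1/R\le m/n\le R$.*

- *In $\mathbf R^p$, suppose that $\mu$ gives no mass to any sphere and $\nu\le K\mu$. The conclusions of Theorem 3.1 hold for $G_{n,m}$, with constants depending only on $p,K,R$. They hold for $\Gamma_{n,m}$ if $p=1$ or if $m/n\ge Kr_0(\gamma_p)$.*
- *On a sphere or flat torus, suppose that $\mu$ is uniform and $\mu/K\le\nu\le K\mu$. The conclusions hold for $G_{n,m}$, and for $\Gamma_{n,m}$ if $m/n\ge Kr_0(1)$. The constants depend only on $K$ and $R$, so the dimension may grow arbitrarily with $n$.*

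**Remark.** Condition (A2) cannot simply be dropped. Take uniform data on $[0,1]$, with $d(x,y)=x+y$ for $x\ne y$. The other three conditions hold. If $J<n$ target points lie below $\min_jY_j$, then $G_{n,m}=\Gamma_{n,m}=n-J$. When $m/n\to r$, the variable $J$ has a geometric limit law.

The proof divides the greedy algorithm into a bounded number of rounds. In each round, the balls that can be selected are either unusually full or have indices in a short prescribed range. We show that such balls form small clusters. It follows that changing one observation affects few selections, and Stein's method then applies.

## 4 Clusters of Covering Balls

Assume (A1) and (A2). Take $b$ independent points with law $\mu$, called *blockers*. Independently, take a finite family of independent random points, called *sites*, whose laws sum to at most $\Lambda b\mu$, where $\Lambda\ge1$. A deterministic subfamily of the sites is *marked*, and the laws of the marked sites sum to at most $\varepsilon b\mu$.

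Let $B^*(x)$ be the covering ball of $x$ with respect to the blockers. Let $S(x)$ be the set of sites in $B^*(x)$. Almost surely $x\in S(x)$ for every site $x$.

Call a site $x$ *active* if it is marked or $|S(x)|>M$. Join each active $x$ to all members of $S(x)$. The connected components are called *clusters*, and $\mathcal C(o)$ denotes the cluster of the site $o$.

**Theorem 4.1.** *There are $\varepsilon\in(0,1]$ and an integer $M\ge1$, depending only on $\gamma$ and $\Lambda$, such that*
$$E|\mathcal C(o)|^q\le C(q,\gamma,\Lambda)$$
*for every site $o$ and every integer $q\ge1$.*

The difficulty is that a single region without blockers can make many balls large at once. We therefore charge probability only to a subfamily of balls that are partly disjoint, and control the others through their overlap with this subfamily. The counting is in the spirit of the tree-graph bounds of Aizenman and Newman [1].

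*Proof.* **Step 1: Scales and weights.** Fix $t_0\ge6\gamma\Lambda$, to be enlarged later. The *scales* are the numbers $t_0,2t_0,4t_0,\dots$, and sums over $t$ run over scales. Since $t_0\ge6$, we have $\sum_{t>t_0}t^{-1/2}\le1$.

Put $U(x,t)=\{z:u(x,z)\le t/b\}$. By (A1) and (A2),
$$\mu(U(x,t))=\min(1,t/b),\qquad \mu\{x:z\in U(x,t)\}\le\gamma t/b. \tag{1}$$

Let $t(x)$ be the least scale that is at least $b\mu(B^*(x))$. Then $B^*(x)\subset U(x,t(x))$. If $t(x)>t_0$, call $U(x,t(x)/2)$ the *core* of $x$. The core lies in $B^*(x)$, so it contains no blocker. Its mass is $t(x)/(2b)$.

Define the symmetric weights
$$w_t(x,z)=1_{\{z\in U(x,t)\}}+1_{\{x\in U(z,t)\}}+\frac{4b}{t}\,\mu\big(U(x,t/2)\cap U(z,t/2)\big),$$
and put $w=\sum_t t^{-2}w_t$. By (1) and Fubini's theorem, $\int w_t(x,z)\,\mu(dz)\le3\gamma t/b$. Consequently, for every $x$,
$$\Lambda b\int w(x,z)\,\mu(dz)\le 6\gamma\Lambda/t_0\le1. \tag{2}$$

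**Step 2: Leaders and followers.** Condition on all sites and blockers. If $o$ lies in no $S(x)$ with $x$ active, its cluster is $\{o\}$. Otherwise, list the active sites of $\mathcal C(o)$ as $x_1,x_2,\dots$, so that $o\in S(x_1)$ and each later $S(x_i)$ meets an earlier one. Here and below, unspecified choices are made by a fixed rule.

An active site has type *wide* if $t(x)>t_0$. If $t(x)=t_0$, it has type *marked* if it is marked, and type *crowded* otherwise. Going through the list, declare a site $x$ to be a *leader* in the following cases:

- it has marked type;
- it is crowded, and $S(x)$ is disjoint from $S(x')$ for every earlier crowded leader $x'$;
- it is wide, and at least half the mass of its core lies outside the cores of earlier wide leaders of the same scale.

The other sites in the list are *followers*. Note that $x_1$ is a leader.

Give each listed site $x\ne x_1$ an earlier *parent* $x'$, as follows. For a leader, take any earlier $x'$ with $S(x)\cap S(x')\ne\emptyset$. For a crowded follower, take an earlier crowded leader with this property.

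For a wide follower of scale $t$, choose an earlier wide leader of scale $t$ *at random*, with probability proportional to the mass of the intersection of the two cores. These masses sum to at least $t/(4b)$, so a given $x'$ is chosen with probability at most $w_t(x,x')$. Make these choices independently for different followers.

**Step 3: A record for $q$ points of the cluster.** Given $z_1,\dots,z_q\in\mathcal C(o)$, choose active sites $a_h$ with $z_h\in S(a_h)$. Let $\mathcal T$ consist of the $a_h$ and their ancestors. Draw the following links, each carrying a scale:

- a link $(x_1,o)$ of scale $t(x_1)$, and links $(a_h,z_h)$ of scale $t(a_h)$;
- for each wide follower $x\in\mathcal T$, a link of scale $t(x)$ to its parent;
- for every other $x\in\mathcal T$ with a parent $x'$, links $(x,y)$ and $(x',y)$ of scales $t(x)$ and $t(x')$, where $y\in S(x)\cap S(x')$.

These links form a connected graph containing $o$ and all the $z_h$.

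Let $\mathcal L$ be the set of leaders in $\mathcal T$, let $\ell=|\mathcal L|$, and let $t_*$ be their largest scale. For $x\in\mathcal T$, let $c(x)$ be the number of its children in $\mathcal T$ plus the number of $h$ with $a_h=x$. Then
$$c(x)\ge1,\qquad \sum_{x\in\mathcal T}(c(x)-1)=q-1.$$
Each follower has as its parent a leader of the same scale. Hence $\mathcal T$ has at most $\ell+q-1$ followers, and the product of their scales is at most $t_*^{q-1}\prod_{x\in\mathcal L}t(x)$. Each $x\in\mathcal T$ supplies the scale of at most $1+c(x)$ links.

Take a spanning tree of the link graph, with $v$ vertices and edge scales $t_e$. The preceding bounds give
$$v\le4\ell+3q,\qquad \prod_e t_e\le t_*^{3q}\prod_{x\in\mathcal L}t(x)^4. \tag{3}$$
The *record* consists of this tree of distinct sites rooted at $o$, its edge scales, the set $\mathcal L$ with its types and scales, and the tuple $(z_1,\dots,z_q)$.

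Over the random choices of parents, a given record is produced with probability at most $\prod_e w_{t_e}(e)$. Indeed, an edge of weight less than one can only be the link from a wide follower to its parent. Distinct edges of this kind require choices by distinct followers, and these choices are independent.

Suppose a record has $\ell_{\rm ma}$ leaders of marked type, $\ell_{\rm cr}$ crowded leaders, and $\ell_t$ wide leaders of scale $t$. It can be produced only if the following hold.

(i) Its leaders of marked type are marked sites.

(ii) For each $t>t_0$, the union of the sets $U(x,t/2)$ over its wide leaders of scale $t$ has mass at least $\ell_t t/(4b)$ and contains no blocker.

(iii) The union of the sets $U(x,t_0)$ over its crowded leaders contains at least $M\ell_{\rm cr}$ sites.

For each tuple in $\mathcal C(o)^q$, the probabilities of its records sum to one. Therefore
$$|\mathcal C(o)|^q\le1+\sum 1_{\{\text{(i), (ii), (iii)}\}}\prod_e w_{t_e}(e), \tag{4}$$
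where the sum runs over all formally possible records satisfying (3).

**Step 4: Taking expectations.** First sum over the edge scales. By (3),
$$\sum_{(t_e)}\prod_e w_{t_e}(e)\le t_*^{6q}\prod_{x\in\mathcal L}t(x)^8\prod_e w(e),$$
where $t(x)$ now denotes the scale assigned to $x$ by the record. Also,
$$t_*^{6q}\le C(q,t_0)\prod_{t>t_0}e^{\ell_t\sqrt t/8}.$$

Next condition on the positions of the $v$ sites of the tree. Events (ii) and (iii) are then independent. The probability of (ii) is at most
$$\exp\Big(-\max_{t>t_0}\ell_t t/4\Big)\le\prod_{t>t_0}e^{-\ell_t\sqrt t/4},$$
because $\sum_{t>t_0}t^{-1/2}\le1$.

Let $\xi$ count the sites outside the tree that lie in the union in (iii). Independence gives $E2^\xi\le e^{\Lambda t_0\ell_{\rm cr}}$. Since (iii) requires $\xi\ge M\ell_{\rm cr}-v$, its probability is at most $2^v(2^{-M}e^{\Lambda t_0})^{\ell_{\rm cr}}$.

Now fix the shape of the tree and the locations, types and scales of its leaders. Sum $E\prod_e w(e)$ over the assignments of distinct sites to its non-root vertices that satisfy (i). Integrate from the leaves, using (2). Each non-root vertex contributes at most $1$, and at most $\varepsilon$ if it must be marked. The sum is thus at most $\varepsilon^{\ell_{\rm ma}-1}$.

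There are at most $4^v$ rooted plane trees with $v$ vertices, $2^v$ choices of leaders, and $v^q$ choices of the tuple. Summing over the types and scales of the leaders in (4), we obtain
$$E|\mathcal C(o)|^q\le1+\frac{C(q,t_0)}{\varepsilon}\sum_{\ell\ge1}\delta^\ell\sum_{v\le4\ell+3q}16^v v^q,$$
where
$$\delta=\varepsilon t_0^8+2^{-M}e^{\Lambda t_0}t_0^8+\sum_{t>t_0}t^8e^{-\sqrt t/8}.$$
Choose $t_0$ large, and then $\varepsilon$ small and $M$ large, so that $\delta<16^{-4}$. These choices do not depend on $q$, and the series converges for every $q$. $\square$

## 5 Locality of the Class Cover

In this section and the next, the hypotheses of Theorem 3.1 are in force and $n$ is large. Constants may depend on $\gamma,K,\eta,R$.

Write $Z=(X_1,\dots,X_n,Y_1,\dots,Y_m)$, and let $Z'$ be an independent copy. Divide the non-target indices into three *groups*, each of size at least $m/5$, and fix one group. Take its points in $Z$ as the blockers. Take as sites all $Z_i$ and $Z_i'$ with $i$ outside that group.

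For a set $\omega$ of sites, let $W(\omega)$ be the statistic computed from $\omega$ together with the blockers. Target sites are ordered by index, with $Z_i$ before $Z_i'$. Let $s_z(\omega)$ indicate that the ball of $z$ is selected. For the exact domination number, we select the lexicographically first minimum dominating set in each weak component of the CCCD. Put
$$\delta_z(\omega)=W(\omega\cup\{z\})-W(\omega\setminus\{z\}).$$

**Lemma 5.1.** *There are random sets of sites $D(z)\ni z$, not depending on $\omega$, with the following properties.*

*(a) Both $s_z(\omega)$ and $\delta_z(\omega)$ depend on $\omega$ only through $\omega\cap D(z)$, and $|\delta_z(\omega)|\le|D(z)|$.*

*(b) We have $x\in D(z)$ if and only if $z\in D(x)$, and $S(z)\subset D(z)$ for target sites $z$. The set $D(z)$ is connected by pairs $\{x,y\}\subset D(z)$ with $y\in S(x)$.*

*(c) For every $q\ge1$, $\ \sum_zE|D(z)|^q\le C_qn$.*

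*Proof.* Consider first the greedy algorithm. The laws of the sites sum to at most $(2nK+2m)\mu$, so we may take $\Lambda=10(KR+1)$. Let $\varepsilon$ and $M$ be given by Theorem 4.1.

Divide $1,\dots,n$ into $L=\lceil20KR/\varepsilon\rceil$ consecutive blocks, each of size at most $2n/L$. The laws of the sites indexed by one block sum to at most $\varepsilon b\mu$. Marking these sites gives a partition into clusters, one partition for each block.

Let $H$ be the graph joining two sites if they share a cluster in at least one of these partitions. Each site is counted as its own neighbor. By Theorem 4.1, every moment of $\deg_H(z)$ is bounded uniformly in $z$ and $n$.

The *score* of a ball is its number of uncovered target points, and scores never increase. The greedy algorithm is therefore equivalent to the following scan. For $k=2n,2n-1,\dots,1$, go through the target points in order, and select each one whose current score is $k$.

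Group the steps of this scan into $Q=1+ML$ successive rounds. The first round consists of all steps with $k>M$. Every later round consists of one value $k\le M$ and one block.

For any $\omega$, the covering ball of $x$ lies in $B^*(x)$ and is determined by $\omega\cap S(x)$. A site selected in the first round has $|S(x)|>M$, so it is active for every block. A site selected in a later round is marked for that round's block.

Thus each round acts separately on the clusters of one partition. Within a cluster, it uses only the restriction of $\omega$ and the information about which of the cluster's sites are already covered or selected. By induction on the rounds, $s_z(\omega)$ depends only on the part of $\omega$ within $H$-distance $Q$ of $z$.

For the exact domination number, take $\Lambda=11$ in Theorem 4.1 and put $r_0(\gamma)=10/\varepsilon$. If $m/n\ge Kr_0(\gamma)$, the laws of all target sites sum to at most $\varepsilon b\mu$. Those of the other sites sum to at most $10b\mu$. We may therefore mark every target site, and define $H$ from this single partition. Each weak component of the CCCD lies in one cluster, so the same conclusion about $s_z$ holds with $Q=1$.

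In both cases, let $D(z)$ be the ball of radius $2Q$ about $z$ in $H$. Since $W=\sum_xs_x$, and only sites within distance $Q$ of $z$ contribute to $\delta_z$, part (a) follows. Part (b) follows from the construction.

For (c) we use a simple form of Sidorenko's inequality for walks [18]. Let $(\zeta_k)$ be simple random walk on the fixed graph $H$, and let $\mathbb E_z$ denote expectation for the walk started at $z$. The number of walks of length $2Q$ from $z$ equals $\mathbb E_z\prod_{k<2Q}\deg(\zeta_k)$, and it is at least $|D(z)|$. By Jensen's inequality and the inequality of arithmetic and geometric means,
$$|D(z)|^q\le\frac1{2Q}\sum_{k<2Q}\mathbb E_z\deg(\zeta_k)^{2Qq}.$$
Multiply the right side by $\deg(z)\ge1$ and sum over $z$. The degree measure is stationary for the walk, so
$$\sum_z|D(z)|^q\le\sum_z\deg(z)^{2Qq+1}.$$
Taking expectations proves (c). $\square$

For a set $A$ of indices, let $Z^A$ be $Z$ with the coordinates in $A$ replaced by those of $Z'$. Writing $W=f(Z)$, define, for $i\ne j$,
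$$\Delta_i=f(Z)-f(Z^{\{i\}}),\qquad \Delta_{ij}=f(Z)-f(Z^{\{i\}})-f(Z^{\{j\}})+f(Z^{\{i,j\}}),$$
and put
$$\mathcal B=\sum_iE\Big[\Delta_i^4+\Big(\sum_{j\ne i}|\Delta_{ij}|\Big)^4\Big].$$

**Lemma 5.2.** $\mathcal B\le Cn$.

*Proof.* Fix a group that does not contain $i$. Then $\Delta_i=\delta_{Z_i}(\omega)-\delta_{Z_i'}(\omega)$, where $\omega$ consists of the unprimed sites other than $Z_i$. Hence $|\Delta_i|\le|D(Z_i)|+|D(Z_i')|$.

Let $j\ne i$ lie outside the group. Replacing $Z_j$ by $Z_j'$ changes $\delta_z$ only if one of these two sites is in $D(z)$, and then by at most $2|D(z)|$. The sum of $|\Delta_{ij}|$ over such $j$ is therefore at most $2|D(Z_i)|^2+2|D(Z_i')|^2$.

Every pair $\{i,j\}$ avoids at least one of the three groups. Sum over the groups and apply Lemma 5.1(c) with $q=8$. $\square$

## 6 Variance and Normal Approximation

The lower bound on the variance comes from an inequality opposite in direction to the Efron–Stein inequality. Schulte and Trapp [16] use the same idea for Poisson functionals.

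**Lemma 6.1.** $n/C\le\operatorname{Var}W\le Cn$.

*Proof.* Let $\sigma_k^2$ be the total variance of the terms of order $k\ge1$ in the Hoeffding decomposition of $W$ (see [6]). Orthogonality gives
$$\operatorname{Var}W=\sum_k\sigma_k^2,\qquad \sum_iE\Delta_i^2=2\sum_kk\sigma_k^2,\qquad\sum_{i\ne j}E\Delta_{ij}^2=4\sum_kk(k-1)\sigma_k^2.$$
All the differences are integers, so $\sum_kk^2\sigma_k^2\le\mathcal B$. This proves the upper bound. By the Cauchy–Schwarz inequality, it also gives
$$\operatorname{Var}W\ge\frac{(\sum_iE\Delta_i^2)^2}{4\mathcal B}.$$
It remains to show that $P(\Delta_i\ne0)$ is bounded below for $i\le n$.

Condition on the non-target sample. Write $x\sim z$ if $z\in B(x)$ or $x\in B(z)$, and put $\kappa(x)=n\nu\{z:z\sim x\}$. By (A4), $E\kappa(X_1)\ge\eta/R$.

Given also $X_i$, the number of other target points adjacent to $X_i$ has mean $(1-1/n)\kappa(X_i)$. These points all belong to $D(X_i)$. Jensen's inequality and Lemma 5.1(c) therefore give $E\kappa(X_1)^2\le C_1$ for a constant $C_1$.

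Consider the random measure
$$n\,1_{\{x\sim z\}}\,\nu(dx)\,\nu(dz)\,\nu(dx').$$
Its expected total mass is at least $\eta/R$. Each of the sets $\{\kappa(x)>\lambda\}$, $\{\kappa(z)>\lambda\}$ and $\{\kappa(x')>\lambda\}$ has expected mass at most $C_1/\lambda$. The set $\{z\sim x'\}$ has expected mass at most $C_1/n$. For a large constant $\lambda$ and large $n$, the triples outside these four sets thus have expected mass at least $\eta/(2R)$.

Suppose $(X_i,X_j,X_i')$ is such a triple. The conditional probability that no other $X_k$ is adjacent to any of its three points is at least $(1-3\lambda/n)^{n-2}\ge e^{-6\lambda}$.

On this event, $\{X_i,X_j\}$ is a weak component of the CCCD and uses one ball. Replacing $X_i$ by $X_i'$ turns it into two isolated vertices and changes nothing else. Hence $\Delta_i=-1$. The events for different $j$ are disjoint, so
$$P(\Delta_i\ne0)\ge\frac{n-1}{n}\cdot\frac{\eta}{2R}\,e^{-6\lambda}.\qquad\square$$

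The next lemma is a variant of the bounds of Chatterjee [3] and Lachièze-Rey and Peccati [9]. The treatment of the remainder follows Shao and Zhang [17].

**Lemma 6.2.** *Let $W=f(Z)$ be any bounded function of independent variables, with variance $\sigma^2>0$. The Kolmogorov distance from $(W-EW)/\sigma$ to $N(0,1)$ is at most $C\sqrt{\mathcal B}/\sigma^2$, where $C$ is an absolute constant.*

*Proof.* We may assume that $EW=0$ and $\sigma=1$. Choose $\tau$ uniformly in $[0,1]$, and put each index in a random set $A$ independently with probability $\tau$. Define
$$\Delta_j^A=f(Z^{A\setminus\{j\}})-f(Z^{A\cup\{j\}}).$$
The set $A\setminus\{j\}$ is distributed as the set of predecessors of $j$ in a uniformly random order. Telescope $f(Z)-f(Z')$ along such an order, and exchange $Z_j$ with $Z_j'$ in the $j$-th term. This gives Chatterjee's identity
$$\operatorname{Cov}(\varphi(W),W)=\frac12\sum_jE\big[(\varphi(W)-\varphi(W-\Delta_j))\,\Delta_j^A\big]. \tag{5}$$

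Put $T_A=\frac12\sum_j\Delta_j\Delta_j^A$ and $T_A'=\frac12\sum_j\Delta_j|\Delta_j^A|$. Let $T$ and $T'$ be their averages over $A$. Then $ET=1$ by (5), and $ET'=0$ by the same exchanges.

Let $\varphi$ be the bounded solution of Stein's equation
$$\varphi'(y)-y\varphi(y)=1_{\{y\le x\}}-\Phi(x).$$
It is standard that $|\varphi'|\le1$, and that $y\varphi(y)$ is increasing and bounded by $1$ in absolute value [7, Lemma 2.3]. Thus $h(y)=y\varphi(y)+1_{\{y>x\}}$ is increasing, $|h|\le2$, and $|\varphi'(y)-\varphi'(y')|\le|h(y)-h(y')|$. It follows that
$$|\varphi(W)-\varphi(W-\Delta_j)-\Delta_j\varphi'(W)|\le\Delta_j\big(h(W)-h(W-\Delta_j)\big).$$
Insert this in (5), and exchange $Z_j$ with $Z_j'$ once more in the error term. We obtain
$$|P(W\le x)-\Phi(x)|\le E|1-T|+2E[T'h(W)]\le\sqrt{\operatorname{Var}T}+4\sqrt{\operatorname{Var}T'}.$$

It now suffices to bound $\operatorname{Var}T_A$ and $\operatorname{Var}T_A'$ by $C\mathcal B$ for each fixed $A$. We apply the Efron–Stein inequality [6], treating the coordinates of $Z$ and of $Z'$ as two separate families.

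Resample coordinate $i$ of one family, using a third independent copy. For $j\ne i$, let $\alpha_{ij}$ and $\alpha_{ij}^A$ be the absolute changes in $\Delta_j$ and $\Delta_j^A$. Each entry is zero or the absolute value of a second difference. More precisely, each of these two arrays is dominated by an array whose $i$-th row sum and $i$-th column sum both have the law of $\sum_{j\ne i}|\Delta_{ij}|$.

The terms with $j\ne i$ change $2T_A$ or $2T_A'$ by at most
$$\sum_{j\ne i}\big(\alpha_{ij}|\Delta_j^A|+\alpha_{ij}^A|\Delta_j|+\alpha_{ij}\alpha_{ij}^A\big). \tag{6}$$
For any nonnegative array with row sums $\rho_i$ and column sums $\rho_j'$, and any $\beta_j\ge0$,
$$\sum_i\Big(\sum_j\alpha_{ij}\beta_j\Big)^2\le\sum_{i,j}\alpha_{ij}\rho_i\beta_j^2\le\sum_{i,j}\alpha_{ij}(\rho_i^3+\beta_j^3)\le\sum_i\big(\rho_i^4+(\rho_i')^4+\beta_i^4\big).$$
This controls the first two parts of (6). The third part is at most a product of two row sums. Finally, the change in the term $j=i$ has second moment at most $CE\Delta_i^4$. The expected squared changes therefore sum to at most $C\mathcal B$. $\square$

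*Proof of Theorem 3.1.* Combine Lemmas 5.2, 6.1 and 6.2. $\square$

## 7 SLLN and Limiting Variance for Euclidean Data

**Theorem 7.1.** *Let $\Omega=\mathbf R^p$ with Euclidean distance. Suppose the classes have fixed densities with $f_{\mathcal X}\le Kf_{\mathcal Y}$, and $m/n\to r\in(0,\infty)$.*

*(a) There is a function $g_p$, depending only on $p$, such that*
$$\lim_{n\to\infty}\frac{G_{n,m}}m=\int_{\{f_{\mathcal X}>0\}}g_p\Big(r\frac{f_{\mathcal Y}(x)}{f_{\mathcal X}(x)}\Big)f_{\mathcal Y}(x)\,dx\qquad a.s.$$

*(b) Let $W=G_{n,m}$, or let $W=\Gamma_{n,m}$ with $r>Kr_0(\gamma_p)$. Then $\operatorname{Var}(W)/m$ converges to some $\sigma^2\in(0,\infty)$, and $(W-EW)/\sqrt m$ converges in distribution to $N(0,\sigma^2)$. If $f_{\mathcal X}=f_{\mathcal Y}$, then $\sigma^2$ depends only on $p$, $r$ and the choice of statistic.*

*Proof.* **Step 1: The sets $D(z)$ have small diameter.** Call a site $x$ *long* if the radius of $B^*(x)$ exceeds $\theta n^{-1/p}$. At a Lebesgue point $x$ of $f_{\mathcal Y}$, the upper limit of the probability of this event is at most $\exp(-c\theta^pf_{\mathcal Y}(x))$, for a constant $c>0$. Almost surely $f_{\mathcal Y}>0$ at every site. So the expected proportion of long sites tends to zero as $n\to\infty$ and then $\theta\to\infty$.

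By Lemma 5.1(b), the number of sites $z$ for which $D(z)$ contains a long site is at most $\sum_{x\text{ long}}|D(x)|$. By Lemma 5.1(c) and the Cauchy–Schwarz inequality, the expected proportion of such $z$ also tends to zero.

For every other $z$, the diameter of $D(z)$ is at most $\theta|D(z)|n^{-1/p}$. Hence $n^{1/p}\operatorname{diam}D(z)$ is tight for a uniformly chosen site $z$.

**Step 2: Reduction to windows.** Let $O_\lambda(z)$ be the ball about $z$ of radius $\lambda(mf_{\mathcal Y}(z))^{-1/p}$. Define $\hat s_z$ and $\hat\delta_z$ like $s_z$ and $\delta_z$, but using only the target points in $O_\lambda(z)$ and the non-target points in $O_{3\lambda}(z)$. Set both to zero if $O_\lambda(z)$ contains no non-target point other than $z$.

Suppose that $O_\lambda(z)$ contains such a point, and that it contains $D(z)$. By Lemma 5.1(a), deleting the target points outside $O_\lambda(z)$ changes neither $s_z$ nor $\delta_z$. Each remaining target point has its nearest non-target point in $O_{3\lambda}(z)$. Therefore $\hat s_z=s_z$ and $\hat\delta_z=\delta_z$.

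Now let $j$ be a uniformly chosen index from one of the two classes. Each of $\Delta_j$ and $\Delta_j^A$ is the difference of two insertion effects $\delta_z$, at $z=Z_j$ and $z=Z_j'$. Define $\hat\Delta_j$ and $\hat\Delta_j^A$ by using $\hat\delta_z$ instead.

Exchanging $Z_i$ with $Z_i'$ for $i\in A$ preserves the joint law, so Step 1 applies to both configurations. The probability that a window $O_\lambda(z)$ has no other non-target point tends to $e^{-c_p\lambda^p}$, where $c_p$ is the volume of the unit ball. Thus
$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}P\big((\hat s_{Z_j},\hat\Delta_j,\hat\Delta_j^A)\ne(s_{Z_j},\Delta_j,\Delta_j^A)\big)=0. \tag{7}$$

**Step 3: The variance.** Fix $\lambda$, and condition on $\tau$ and on $(Z_j,Z_j')=(x,x')$. Almost surely, $x$ and $x'$ are distinct Lebesgue points of both densities at which $f_{\mathcal Y}>0$. Rescale each of the windows $O_{3\lambda}(x)$ and $O_{3\lambda}(x')$ to radius $3\lambda$.

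By the Poisson approximation to the binomial distribution, the other points in these windows converge in total variation to independent homogeneous Poisson processes. In the window at $x$, each copy of the non-target sample has intensity $1$. Each copy of the target sample has intensity $f_{\mathcal X}(x)/(rf_{\mathcal Y}(x))$.

With probability tending to one, no other index contributes two points. Membership of the indices in $A$ is independent with probability $\tau$, and the relative order of the target indices is uniformly random.

The law of $\hat\Delta_j\hat\Delta_j^A$ therefore converges in total variation. When $f_{\mathcal X}=f_{\mathcal Y}$, its limit does not involve the density. By (7), the laws of $\Delta_j\Delta_j^A$ form a Cauchy sequence in total variation, and their limit has the same property. Their second moments are bounded by Lemma 5.2, so their means converge.

By (5), $\operatorname{Var}W=\frac12\sum_jE\Delta_j\Delta_j^A$. Hence $\operatorname{Var}(W)/m$ converges. The rest of (b) follows from Theorem 3.1.

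**Step 4: The strong law.** Let $W=G_{n,m}$, and let $j$ be a uniform target index. Then $EW/n=Es_{Z_j}$. The Poisson approximation gives
$$E\hat s_{Z_j}\to\int\psi_\lambda(rf_{\mathcal Y}/f_{\mathcal X})\,f_{\mathcal X}\,dx,$$
where the function $\psi_\lambda$ takes values in $[0,1]$ and depends only on $p$ and $\lambda$.

By (7), these integrals converge as $\lambda\to\infty$, and $EW/n$ converges to the same limit. The case of equal densities, with arbitrary $r$, shows that $\psi_\lambda$ converges pointwise to a function $\psi$. Put $g_p(s)=\psi(s)/s$. Dominated convergence shows that $EW/m$ tends to the integral in (a).

Finally, the martingale differences of $W$ are $E[\Delta_i\mid Z_1,\dots,Z_i]$. Burkholder's inequality [8, Theorem 2.10] and Lemma 5.2 give
$$E(W-EW)^4\le C(n+m)\sum_iE\Delta_i^4\le Cn^2.$$
By Markov's inequality and the Borel–Cantelli lemma, $(W-EW)/m\to0$ almost surely. $\square$

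For $p=1$, Lemma 2.2 identifies $g_1$ and the variance for equal densities with the explicit functions $g$ and $v$ of [21].

## 8 Future Research Directions

For the exact domination number in dimensions $p\ge2$, our CLT requires $m/n$ to exceed a constant. The constant obtained from Section 4 is very large, and we have not tried to reduce it. Once the CCCD has a giant component, the argument gives no control over minimum dominating sets. The greedy algorithm avoids this difficulty because it can be carried out in a bounded number of subcritical rounds.

It would also be useful to remove (A3). That condition allows two normal distributions when the non-target covariance is strictly the larger, but it excludes a pure shift of a normal distribution.

Two further questions arise from the test of equal densities proposed in [21]. The first is whether equal densities maximize the limit in Theorem 7.1(a) when $p\ge2$. The second concerns centering. Under the null hypothesis our limiting variance is distribution-free, but the CLT is centered at the exact mean. The bias $EG_{n,m}-mg_p(m/n)$ remains to be determined on the scale $\sqrt m$.
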